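\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Best-of-Both-Worlds Regret Bounds\\ for Online Learning with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives a short, self-contained proof of the best-of-both-worlds theorems of \citet{ito2022nearly} for general directed feedback graphs. It covers strongly and weakly observable graphs in adversarial, stochastic and corrupted environments, and it loses no logarithmic factor. Earlier proofs analyze recursively updated learning rates or a hierarchy of reductions. We instead run follow-the-regularized-leader with regularizers fixed in advance, whose main term is a concave power of the Shannon entropy. The power is $1/2$ for strongly observable graphs, as in the full-information algorithm of \citet{bilodeau2023relaxing}, and $2/3$ for weakly observable graphs. One regret inequality, proved by a tangent-line bound and a completion of the square, then yields both theorems by substitution.
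\end{abstract}

\section{Introduction}
In \textit{online learning with feedback graphs} \citep{mannor2011bandits}, the $K$ available actions are the vertices of a directed graph, and playing an action reveals the losses of its out-neighbors. \citet{alon2015online} determined the minimax regret over $T$ rounds. It is $\tilde\Theta(\alpha^{1/2}T^{1/2})$ for a strongly observable graph with independence number $\alpha$, and $\tilde\Theta(\delta^{1/3}T^{2/3})$ for a weakly observable graph with weak domination number $\delta$. Section~\ref{sec:setting} recalls these notions.

A \textit{best-of-both-worlds} (BOBW) algorithm \citep{bubeck2012best} keeps such a worst-case guarantee, while its regret drops to poly-logarithmic order when the losses happen to be stochastic. \citet{ito2022nearly} proved that nearly minimax BOBW algorithms exist for every observable graph, which answered a question of \citet{erez2021towards}. Their proof treats the two classes of graphs separately. Each class has its own stability analysis, its own recursion for the learning rate, and its own argument for summing along that recursion. This paper shows that the recursions are unnecessary and that one stability analysis suffices.

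\subsection{Contributions of this study}
We give a new proof of the following statements, which are Theorems~1 and~2 of \citet{ito2022nearly}. As in that paper, $T\ge K^3$ and the optimal action of a stochastic environment is unique. The smallest suboptimality gap is $\Dm$, and the amount of corruption is $C$. Purely stochastic environments have $C=0$.

\begin{theorem}[strongly observable case]\label{thm:strong-intro}
For every strongly observable graph, there is an algorithm with regret $R_T=O(\sqrt{\alpha T}\ln T)$ in adversarial environments and
\[
R_T=O\left(\frac{\alpha(\ln T)^3}{\Dm}+\left(\frac{C\alpha(\ln T)^3}{\Dm}\right)^{1/2}\right)
\]
in corrupted stochastic environments.
\end{theorem}

\begin{theorem}[weakly observable case]\label{thm:weak-intro}
Consider a weakly observable graph and a weakly dominating set of size $\delta$ that leaves $K'$ vertices undominated. There is an algorithm with regret $R_T=O((\delta\ln T)^{1/3}T^{2/3})$ in adversarial environments and
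\[
R_T=O\left(\frac{\delta(\ln T)^2}{\Dm^2}+\left(\frac{C^2\delta(\ln T)^2}{\Dm^2}\right)^{1/3}
+\frac{K'\ln T}{\Dm}+\left(\frac{CK'\ln T}{\Dm}\right)^{1/2}\right)
\]
in corrupted stochastic environments.
\end{theorem}

The gap-dependent bounds are identical to the original ones, and they likewise hold under any self-bounding constraint (Definition~\ref{def:sb}). The adversarial bounds improve on the original ones by factors of $(\ln T)^{1/2}$ and $(\ln T)^{1/3}$; see Table~\ref{table:regret}. No result from the literature is used without proof.

\begin{remark}
Both theorems assert that an algorithm exists, and the simplification comes from choosing different algorithms from those of \citet{ito2022nearly}. Ours need the same input as their tuned algorithms: the graph, the horizon, and either $\alpha$ or a weakly dominating set. Their Remark~1 gives a variant of Theorem~\ref{thm:weak-intro} in which $K'$ is traded for an independence number. Appendix~\ref{sec:variant} derives this variant as well.
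\end{remark}

\begin{table}[t]
\caption{Orders of regret and the mechanism behind each proof. Here $\bar\delta$ is the size of a smallest set that dominates \emph{all} vertices, and a star denotes the fractional relaxation.}
\label{table:regret}
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
graph & reference & adversarial & stochastic & mechanism\\
\midrule
strongly & \citet{ito2022nearly} & $\sqrt{\alpha T}(\ln T)^{3/2}$ & $\frac{\alpha(\ln T)^3}{\Dm}$ & recursive rates\\[3pt]
observable & \citet{dann2023blackbox} & $\sqrt{\alpha T}\ln K$ & $\frac{\alpha(\ln K)^2\ln T}{\Dm}$ & two reductions\\[3pt]
 & \textbf{Theorem~\ref{thm:strong-intro}} & $\sqrt{\alpha T}\ln T$ & $\frac{\alpha(\ln T)^3}{\Dm}$ & fixed regularizers\\
\midrule
weakly & \citet{ito2022nearly} & $\delta^{1/3}(T\ln T)^{2/3}$ & $\frac{\delta(\ln T)^2}{\Dm^2}+\frac{K'\ln T}{\Dm}$ & recursive rates\\[3pt]
observable & \citet{dann2023blackbox} & $(\bar\delta\ln K)^{1/3}T^{2/3}$ & $\frac{\bar\delta\ln K\ln T}{\Dm^2}$ & two reductions\\[3pt]
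 & \citet{tsuchiya2024simple} & $(\bar\delta_*\ln K)^{1/3}T^{2/3}$ & $\frac{\bar\delta_*\ln K\ln T}{\Dm^2}$ & recursive rates\\[3pt]
 & \citet{lee2026nearly} & $\delta_*^{1/3}T^{2/3}\ln K$ & $\big(\frac{\delta_*}{\Dm^2}+\frac{K}{\Dm}\big)(\ln K)^2\ln T$ & recursive rates\\[3pt]
 & \textbf{Theorem~\ref{thm:weak-intro}} & $(\delta\ln T)^{1/3}T^{2/3}$ & $\frac{\delta(\ln T)^2}{\Dm^2}+\frac{K'\ln T}{\Dm}$ & fixed regularizers\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques employed in this study}
Consider follow-the-regularized-leader (FTRL) with outputs $q_t$ and regularizer $-\beta_tH$, where $H$ is the Shannon entropy. On a strongly observable graph, round $t$ costs a stability term of about $\alpha/\beta_t$ and a penalty term $(\beta_t-\beta_{t-1})H(q_t)$. A BOBW bound requires both to shrink when $q_t$ concentrates. Arranging this through $\beta_t$ ties each round to all earlier ones.

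We use a multiple of $-\sqrt{\alpha tH}$ instead. Ignoring logarithms, its penalty term is $\sqrt{\alpha H(q_t)/t}$. The square root lies below its tangent line, so around $q_t$ this regularizer is at least as curved as $-\beta H$ with $\beta\approx\sqrt{\alpha t/H(q_t)}$. The stability term $\alpha/\beta$ is therefore also $\sqrt{\alpha H(q_t)/t}$. The two terms match within each round, and we never compare $q_t$ with $q_{t+1}$. For weakly observable graphs, $(tH)^{2/3}$ plays the same role.

Two further choices let one calculation serve both cases. First, we bound the divergence of the regularizer from below by a weighted Hellinger distance. Completing a square then handles the Shannon part together with the Tsallis part that is needed for undominated vertices. Second, following \citet{zimmert2019connections}, we center the loss estimator at $1$ for an action of probability above $1/2$. This removes the need to keep the estimates below $\beta$ by extra exploration.

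\section{Related work}
The closest antecedent of our regularizer is the root-entropic regularization of \citet{bilodeau2023relaxing} for prediction with expert advice. They observed that regularizing with a function of the entropy amounts to Hedge with an implicit learning rate. Their analysis controls the entropy of intermediate weight vectors by a concentration inequality. The contribution here is to use this type of regularizer with partial feedback, to introduce the exponent $2/3$, and to give the one-round analysis of Section~\ref{sec:prelim}.

BOBW bounds for feedback graphs were first obtained by \citet{erez2021towards}, in terms of the clique covering number. \citet{rouyer2022near} treated graphs with self-loops by estimating the gaps. From \citet{ito2022nearly} we retain two ideas: bounding the entropy by the mass outside one action, and placing a $1/2$-Tsallis term on the undominated vertices. That term and its $\sqrt t$ schedule come from Tsallis-INF \citep{zimmert2021tsallis}. Our last step is the usual self-bounding argument \citep{gaillard2014second,wei2018more,zimmert2021tsallis}.

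Several later studies obtain sharper logarithmic factors, which we do not attempt to match. \citet{dann2023blackbox} combine a restarting scheme, a corralling algorithm and an adaptively tuned base algorithm, with surrogate losses for missing self-loops. \citet{ito2024adaptive} and \citet{tsuchiya2024simple} replace the original recursions by ones that match stability with penalty. Their analyses group the rounds dyadically by entropy and require a proof that the entropy grows by at most a constant factor per round. \citet{lee2026nearly} carry such learning rates over to follow-the-perturbed-leader. None of these devices is needed below. Note also that the bounds in terms of $\bar\delta$ or $\bar\delta_*$ do not imply Theorem~\ref{thm:weak-intro}: adding isolated vertices with self-loops increases both quantities and leaves $\delta$ unchanged.

\section{Problem setting}\label{sec:setting}
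The player knows a directed graph $G=(V,E)$ with $|V|=K\ge2$ and a horizon $T\ge K^3$. Write $\Nin(i)=\{j:(j,i)\in E\}$ and $\Nout(i)=\{j:(i,j)\in E\}$. In round $t$, the environment picks $\ell_t:V\to[0,1]$, possibly at random and depending on the past. The player, who does not see $\ell_t$, draws $I_t\in V$ and then observes $\ell_t$ on $\Nout(I_t)$. The regret is
\[
R_T=\max_{i\in V}\E\left[\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i)\big)\right].
\]

\begin{definition}[\citealp{alon2015online,ito2022nearly}]
The graph is \textit{observable} if every vertex has an in-neighbor. It is \textit{strongly observable} if every vertex $i$ without a self-loop has $\Nin(i)=V\setminus\{i\}$. The other observable graphs are \textit{weakly observable}. The \textit{independence number} $\alpha$ is the largest size of a vertex set with no edge between distinct members. A set $D$ is \textit{weakly dominating} if every vertex without a self-loop has an in-neighbor in $D$. The least size of such a set is the \textit{weak domination number}.
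\end{definition}

\begin{definition}[\citealp{zimmert2021tsallis}]\label{def:sb}
Let $C\ge0$, and let $\Delta:V\to[0,1]$ vanish at exactly one action $i^*$. Put $\Dm=\min_{i\ne i^*}\Delta(i)$. An environment satisfies the $(\Delta,C,T)$ \textit{self-bounding constraint} if every algorithm has $R_T\ge\E[\sum_{t=1}^T\Delta(I_t)]-C$.
\end{definition}

I.i.d.\ losses $\ell'_t$ with gaps $\Delta$ satisfy the constraint with $C=0$. Corrupted losses with $\sum_t\|\ell_t-\ell'_t\|_\infty\le C$ satisfy it with $2C$ in place of $C$.

Throughout, $\Lambda=\ln(KT)$, so that $2\le\Lambda\le\frac43\ln T$. The set of distributions on $V$ is $\cP(V)$, the uniform distribution on $U\subseteq V$ is $\mu_U$, and $p(U)=\sum_{i\in U}p(i)$. The entropy is $H(p)=-\sum_ip(i)\ln p(i)$. All implied constants are absolute.

\section{Preliminary}\label{sec:prelim}
Both algorithms have the following form. Fix a set $W\subseteq V$ and continuous functions $f_0,\dots,f_T:[0,\Lambda]\to[0,\infty)$. For $t\ge1$, we require $f_t$ to be concave, and differentiable with $f_t'\ge2$ on $(0,\Lambda]$. Let
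\[
\phi_t(p)=f_t(H(p))+2\sqrt t\sum_{i\in W}\left(\sqrt{p(i)}-p(i)\right),
\qquad
F_t(p)=\sum_{s=1}^{t-1}\langle\hl_s,p\rangle-\phi_t(p).
\]
In round $t$, the player computes
\begin{equation}\label{eq:ftrl}
q_t\in\argmin_{p\in\cP(V)}F_t(p),\qquad p_t=(1-\gamma_t)q_t+\gamma_t\nu_t,
\end{equation}
and draws $I_t\sim p_t$. The exploration rate $\gamma_t\in[0,1/2]$ and the distribution $\nu_t$ may depend on $q_t$. Note that $p_t\ge q_t/2$.

The minimizer $q_t$ has full support. Indeed, if $q$ has a zero entry, moving to $(1-\varepsilon)q+\varepsilon\mu_V$ raises $H$, and hence $f_t(H)$, by $\Omega(\varepsilon\ln(1/\varepsilon))$ as $\varepsilon\to0$. The other terms of $F_t$ are convex and rise by at most $O(\varepsilon)$, so $q$ is not a minimizer. On an observable graph, each action $i$ is therefore observed with probability $P_t(i):=p_t(\Nin(i))>0$.

Call $i$ \textit{heavy} in round $t$ if $q_t(i)>1/2$, and \textit{light} otherwise. At most one action is heavy. The loss estimator is
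\begin{equation}\label{eq:est}
\hl_t(i)=z_t(i)+\frac{\ell_t(i)-z_t(i)}{P_t(i)}\mathbf 1[i\in\Nout(I_t)],
\qquad z_t(i)=\mathbf 1[i\text{ is heavy}].
\end{equation}
It is nonnegative at light actions and at most $1$ at a heavy action. If $\E_t$ denotes expectation over $I_t$ given the past and $\ell_t$, then
\begin{equation}\label{eq:moments}
\E_t[\hl_t(i)]=\ell_t(i),\qquad
\E_t[\hl_t(i)^2]=\ell_t(i)^2+(\ell_t(i)-z_t(i))^2\left(\frac1{P_t(i)}-1\right)\le\frac1{P_t(i)}.
\end{equation}

We measure how far $q_t$ is from a point mass by
\[
m_t=1-\max_iq_t(i)+\frac1T\in(0,1],\qquad w_t(i)=\min\{q_t(i),1-q_t(i)\}.
\]

\begin{lemma}\label{lem:entropy}
We have $H(q_t)\le\Lambda m_t$ and $\sum_iw_t(i)\le2m_t$.
\end{lemma}

Lemmas~\ref{lem:entropy}--\ref{lem:graph} are versions of known facts, and Appendix~\ref{sec:proofs} proves each in a few lines. The main step is the following proposition, in which
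\[
\beta_t=f_t'(\Lambda m_t)\ge2,\qquad
c_t(i)=\beta_t+\sqrt{t/q_t(i)}\cdot\mathbf 1[i\in W\text{ and }i\text{ is light}].
\]
These two quantities occur only in the analysis.

\begin{proposition}\label{prop:main}
On any observable graph, the algorithm \eqref{eq:ftrl}--\eqref{eq:est} satisfies
\[
R_T\le\max_{p}\phi_0(p)+\E\left[\sum_{t=1}^T\left(\gamma_t+\phi_t(q_t)-\phi_{t-1}(q_t)+4\sum_{i\in V}\frac{w_t(i)}{c_t(i)P_t(i)}\right)\right].
\]
\end{proposition}

\begin{proof}
Fix $t$ and $y\in\cP(V)$. Write $q=q_t$ and $d(i)=\sqrt{q(i)}-\sqrt{y(i)}$.

\textit{Curvature.} Since $q$ is a minimizer with full support, $\langle\nabla F_t(q),y-q\rangle=0$. Together with the tangent-line bound $f_t(H(y))\le f_t(H(q))+f_t'(H(q))(H(y)-H(q))$, this gives
\begin{align}
F_t(y)-F_t(q)&=\phi_t(q)-\phi_t(y)+\langle\nabla\phi_t(q),y-q\rangle\nonumber\\
&\ge f_t'(H(q))\sum_{i\in V}y(i)\ln\frac{y(i)}{q(i)}+\sum_{i\in W}\sqrt{\frac t{q(i)}}\,d(i)^2
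\ \ge\ \sum_{i\in V}c_t(i)d(i)^2.\label{eq:curv}
\end{align}
For the last step, $f_t'(H(q))\ge\beta_t$ by concavity and Lemma~\ref{lem:entropy}. Moreover, $\ln u\le u-1$ at $u=\sqrt{q(i)/y(i)}$ gives $\sum_iy(i)\ln\frac{y(i)}{q(i)}\ge2-2\sum_i\sqrt{q(i)y(i)}=\sum_id(i)^2$.

\textit{Stability.} Put $x(i)=\hl_t(i)-\hl_t(j)$ if there is a heavy action $j$, and $x=\hl_t$ otherwise. In both cases, $\langle\hl_t,q-y\rangle=\langle x,q-y\rangle$ and $x(i)\ge-1\ge-c_t(i)/2$. Using \eqref{eq:curv} and $q(i)-y(i)=2\sqrt{q(i)}d(i)-d(i)^2$, and completing the square in $d(i)$, we obtain
\begin{align}
\langle\hl_t,q-y\rangle-\big(F_t(y)-F_t(q)\big)
&\le\sum_i\left(2x(i)\sqrt{q(i)}\,d(i)-\big(c_t(i)+x(i)\big)d(i)^2\right)\nonumber\\
&\le2\sum_i\frac{q(i)x(i)^2}{c_t(i)}
\ \le\ 4\sum_i\frac{w_t(i)\hl_t(i)^2}{c_t(i)}=:\sigma_t.\label{eq:stab}
\end{align}
The last step uses $q(i)=w_t(i)$ for light $i$. If $j$ is heavy, it also uses $x(j)=0$, $x(i)^2\le2\hl_t(i)^2+2\hl_t(j)^2$ and $\sum_{i\ne j}q(i)/c_t(i)\le(1-q(j))/\beta_t=w_t(j)/c_t(j)$.

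\textit{Telescoping.} Let $\Phi_t=\min_p\{\sum_{s\le t}\langle\hl_s,p\rangle-\phi_t(p)\}$. Since \eqref{eq:stab} holds for all $y$, and $q_t$ is feasible in the definition of $\Phi_{t-1}$,
\[
\Phi_t\ge F_t(q_t)+\langle\hl_t,q_t\rangle-\sigma_t,
\qquad
\Phi_{t-1}\le F_t(q_t)+\phi_t(q_t)-\phi_{t-1}(q_t).
\]
Subtract and sum over $t$. We have $\Phi_0=-\max_p\phi_0(p)$, and $\Phi_T\le\sum_t\hl_t(i)$ for every $i$ because $\phi_T\ge0$. Hence
\[
\sum_{t=1}^T\left(\langle\hl_t,q_t\rangle-\hl_t(i)\right)\le\max_p\phi_0(p)+\sum_{t=1}^T\big(\phi_t(q_t)-\phi_{t-1}(q_t)+\sigma_t\big).
\]
Take expectations, using \eqref{eq:moments} and $\E_t[\ell_t(I_t)]\le\langle\ell_t,q_t\rangle+\gamma_t$.
\end{proof}

The next lemma is the self-bounding argument. It turns a bound in terms of $m_t$ into guarantees for all environments.

\begin{lemma}\label{lem:self}
Suppose that, for some $A_0\ge1$ and $A_1,A_2\ge0$, the algorithm satisfies
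\[
R_T\le A_0+\E\left[\sum_{t=1}^T\left(\left(\frac{A_1m_t}t\right)^{1/2}+\left(\frac{A_2m_t^2}t\right)^{1/3}\right)\right].
\]
Then $R_T\le A_0+2(A_1T)^{1/2}+\frac32A_2^{1/3}T^{2/3}$. Under a $(\Delta,C,T)$ self-bounding constraint, we also have
\[
R_T=O\left(A_0+\frac{A_1\ln T}{\Dm}+\left(\frac{CA_1\ln T}{\Dm}\right)^{1/2}+\frac{A_2\ln T}{\Dm^2}+\left(\frac{C^2A_2\ln T}{\Dm^2}\right)^{1/3}\right).
\]
\end{lemma}

\section{Strongly observable case}\label{sec:strong}
For a strongly observable graph, we choose
\begin{equation}\label{eq:strong-par}
f_t(h)=4\sqrt{\alpha\Lambda th},\qquad W=\emptyset,\qquad\gamma_t=\frac1T,\qquad\nu_t=\mu_V.
\end{equation}
For $t\ge1$ we have $f_t'(h)=2\sqrt{\alpha\Lambda t/h}\ge2$ on $(0,\Lambda]$, as required.

\begin{theorem}\label{thm:strong}
If $G$ is strongly observable, the algorithm \eqref{eq:ftrl}--\eqref{eq:est} with \eqref{eq:strong-par} satisfies
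\[
R_T\le1+18\Lambda\,\E\left[\sum_{t=1}^T\sqrt{\frac{\alpha m_t}t}\right].
\]
\end{theorem}

Theorem~\ref{thm:strong-intro} follows from Lemma~\ref{lem:self} with $A_0=1$, $A_1=18^2\alpha\Lambda^2$ and $A_2=0$. The independence number enters through the following form of Lemma~5 of \citet{alon2015online}.

\begin{lemma}\label{lem:graph}
Let $S$ be a set of vertices with self-loops whose induced subgraph has independence number at most $a$. If $p\in\cP(V)$ and $\varepsilon\in(0,1]$ satisfy $p(i)\ge\varepsilon$ on $S$, then
$\sum_{i\in S}p(i)/p(\Nin(i))\le1+2a\ln(1/\varepsilon)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We first bound $\sum_iw_t(i)/P_t(i)$. Since $w_t\le2p_t$ and $p_t\ge1/(KT)$, Lemma~\ref{lem:graph} shows that the vertices with self-loops contribute at most $2+4\alpha\Lambda$. Any other vertex has $P_t(i)=p_t(V\setminus\{i\})\ge(1-q_t(i))/2$ and $w_t(i)\le2q_t(i)(1-q_t(i))$, so it contributes at most $4q_t(i)$. The sum is thus at most $6+4\alpha\Lambda\le7\alpha\Lambda$.

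Now use $c_t(i)=\beta_t=2\sqrt{\alpha t/m_t}$ for the stability term. For the penalty term, use Lemma~\ref{lem:entropy} and $\sqrt t-\sqrt{t-1}\le1/\sqrt t$. This gives
\[
4\sum_i\frac{w_t(i)}{c_t(i)P_t(i)}\le14\Lambda\sqrt{\frac{\alpha m_t}t},
\qquad
\phi_t(q_t)-\phi_{t-1}(q_t)\le4\Lambda\sqrt{\frac{\alpha m_t}t}.
\]
As $\phi_0=0$ and $\sum_t\gamma_t=1$, Proposition~\ref{prop:main} completes the proof.
\end{proof}

\section{Weakly observable case}\label{sec:weak}
Fix a weakly dominating set $D$ of size $\delta\ge1$. Let $V_2$ be the set of the $K'$ vertices that have no in-neighbor in $D$. All of them have self-loops. With $n_t=1+t/(\delta\Lambda)$, we choose
\begin{equation}\label{eq:weak-par}
f_t(h)=3\delta\Lambda\left(\frac{n_th}\Lambda\right)^{2/3},\qquad W=V_2,\qquad
\gamma_t=\frac14\left(\frac{m_t^2}{n_t}\right)^{1/3},\qquad\nu_t=\mu_D.
\end{equation}
Here $\gamma_t\le1/4$, and $f_t'(h)=2\delta n_t^{2/3}(\Lambda/h)^{1/3}\ge2$ on $(0,\Lambda]$.

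\begin{theorem}\label{thm:weak}
If $G$ is weakly observable, the algorithm \eqref{eq:ftrl}--\eqref{eq:est} with \eqref{eq:weak-par} satisfies
\[
R_T\le3\delta\Lambda+\E\left[\sum_{t=1}^T\left(20\left(\frac{\delta\Lambda m_t^2}t\right)^{1/3}+15\left(\frac{K'm_t}t\right)^{1/2}\right)\right].
\]
\end{theorem}

Theorem~\ref{thm:weak-intro} follows from Lemma~\ref{lem:self} with $A_0=3\delta\Lambda$, $A_1=15^2K'$ and $A_2=20^3\delta\Lambda$. In the adversarial bound, the term $(\delta\Lambda)^{1/3}T^{2/3}$ dominates because $T\ge K^3$ implies $\delta\Lambda\le T$ and $\sqrt{K'T}\le T^{2/3}$.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We start with the stability term. A light vertex of $V_2$ has $w_t(i)=q_t(i)$, $P_t(i)\ge q_t(i)/2$ and $c_t(i)\ge\sqrt{t/q_t(i)}$. Every other vertex has $P_t(i)\ge\gamma_t/\delta$: either it has an in-neighbor in $D$, or it is heavy with a self-loop and $P_t(i)\ge1/4$. Since $\beta_t=2\delta n_t^{2/3}m_t^{-1/3}=\delta m_t/(8\gamma_t^2)$, Lemma~\ref{lem:entropy} gives
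\[
4\sum_i\frac{w_t(i)}{c_t(i)P_t(i)}
\le\frac{8\delta m_t}{\beta_t\gamma_t}+8\sum_{i\in V_2}\sqrt{\frac{w_t(i)}t}
=64\gamma_t+8\sum_{i\in V_2}\sqrt{\frac{w_t(i)}t}.
\]
For the penalty term, we use $H(q_t)\le\Lambda m_t$, $n_t^{2/3}-n_{t-1}^{2/3}\le(n_t-n_{t-1})n_t^{-1/3}$, and $\sqrt u-u\le\sqrt{\min\{u,1-u\}}$ for $u\in[0,1]$:
\[
\phi_t(q_t)-\phi_{t-1}(q_t)
\le3\left(\frac{m_t^2}{n_t}\right)^{1/3}+2\sum_{i\in V_2}\sqrt{\frac{w_t(i)}t}
=12\gamma_t+2\sum_{i\in V_2}\sqrt{\frac{w_t(i)}t}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:entropy}, $\sum_{i\in V_2}\sqrt{w_t(i)}\le\sqrt{2K'm_t}$. Round $t$ therefore contributes at most $77\gamma_t+10\sqrt{2K'm_t/t}$ to the bound of Proposition~\ref{prop:main}. The theorem follows from $\gamma_t\le\frac14(\delta\Lambda m_t^2/t)^{1/3}$ and $\phi_0\le3\delta\Lambda$.
\end{proof}

\appendix

\section{Omitted proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:entropy}}
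Let $j$ maximize $q_t$. Set $r(j)=1$ and $r(i)=1/(KT)$ for $i\ne j$. By $\ln u\le u-1$,
\[
H(q_t)-\Lambda(1-q_t(j))=\sum_iq_t(i)\ln\frac{r(i)}{q_t(i)}\le\sum_ir(i)-1\le\frac1T\le\frac\Lambda T.
\]
Also, $\sum_iw_t(i)\le1-q_t(j)+\sum_{i\ne j}q_t(i)\le2m_t$.\qed

\subsection{Proof of Lemma~\ref{lem:self}}
The first bound follows from $m_t\le1$. For the second, let $M=\E[\sum_tm_t]$ and $L=\sum_{t\le T}1/t=O(\ln T)$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
R_T\le A_0+(A_1LM)^{1/2}+(A_2LM^2)^{1/3}.
\end{equation}
Since $p_t\ge q_t/2$, the self-bounding constraint gives
\[
R_T+C\ge\frac\Dm2\,\E\left[\sum_{t=1}^T(1-q_t(i^*))\right]\ge\frac\Dm2(M-1).
\]
We may assume $R_T\ge1$, and then $M\le5\max\{R_T,C\}/\Dm$. If $R_T\le C$, substituting this into \eqref{eq:holder} proves the claim. Otherwise,
\[
R_T\le3\max\left\{A_0,\ (5A_1LR_T/\Dm)^{1/2},\ (25A_2LR_T^2/\Dm^2)^{1/3}\right\},
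\]
and solving for $R_T$ gives $R_T=O(A_0+A_1L/\Dm+A_2L/\Dm^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:graph}}
Write $P(i)=p(\Nin(i))$ and $S_u=\{i\in S:P(i)\le u\}$. We show that $p(S_u)\le2au$ by the standard greedy construction of an independent set. For any nonempty $B\subseteq S_u$, counting the edges inside $B$ in two ways gives
\[
\sum_{i\in B}p(i)\,p(\Nout(i)\cap B)=\sum_{i\in B}p(i)\,p(\Nin(i)\cap B)\le u\,p(B).
\]
Hence some $i\in B$ has $p(\Nout(i)\cap B)\le u$. Its in- and out-neighbors in $B$, which include $i$, have total mass at most $2u$. Starting from $B=S_u$, pick such a vertex, delete these neighbors, and repeat until $B$ is empty. The picked vertices are independent, so there are at most $a$ steps, and $p(S_u)\le2au$.

For $i\in S$ we have $P(i)\ge\varepsilon$ and $1/P(i)=1+\int_{P(i)}^1u^{-2}\,\mathrm du$. Therefore
\[
\sum_{i\in S}\frac{p(i)}{P(i)}=p(S)+\int_\varepsilon^1\frac{p(S_u)}{u^2}\,\mathrm du\le1+2a\ln\frac1\varepsilon,
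\]
as claimed.\qed

\section{An alternative algorithm for the weakly observable case}\label{sec:variant}
This appendix is not needed for Theorems~\ref{thm:strong-intro} and~\ref{thm:weak-intro}. Suppose that $V_2\ne\emptyset$, and let $\alpha'$ be the independence number of the subgraph it induces. Take $W=\emptyset$, and let $f_t$ be the sum of the functions in \eqref{eq:strong-par} and \eqref{eq:weak-par}, with $\alpha'$ in place of $\alpha$. Denote the rate in \eqref{eq:weak-par} by $\gamma'_t$, and play
\[
p_t=\left(1-\gamma'_t-\frac1T\right)q_t+\gamma'_t\mu_D+\frac1T\mu_V.
\]
The total exploration rate is at most $3/8$, and $c_t(i)=\beta_t=\delta m_t/(8{\gamma'_t}^2)+2\sqrt{\alpha't/m_t}$.

As in Section~\ref{sec:weak}, the vertices outside $V_2$ contribute at most $64\gamma'_t$ to the stability term. As in Section~\ref{sec:strong}, Lemma~\ref{lem:graph} with $S=V_2$ bounds the contribution of $V_2$ by $14\Lambda\sqrt{\alpha'm_t/t}$. The two parts of $f_t$ give a penalty term of at most $12\gamma'_t+4\Lambda\sqrt{\alpha'm_t/t}$. Proposition~\ref{prop:main} thus yields
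\[
R_T\le1+3\delta\Lambda+\E\left[\sum_{t=1}^T\left(20\left(\frac{\delta\Lambda m_t^2}t\right)^{1/3}+18\Lambda\left(\frac{\alpha'm_t}t\right)^{1/2}\right)\right].
\]
By Lemma~\ref{lem:self}, the adversarial regret is $O((\delta\ln T)^{1/3}T^{2/3}+\sqrt{\alpha'T}\ln T)$, and the gap-dependent bound of Theorem~\ref{thm:weak-intro} holds with $\alpha'(\ln T)^3$ in place of $K'\ln T$.

\end{document}
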